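# Convergence of the Local Quadratic Approximation without Smoothing and its Oracle Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized regression estimates are often computed by repeating a weighted least squares fit. This is the local quadratic approximation algorithm of Fan and Li, known for $L_1$ problems as iteratively reweighted least squares. Its weights blow up as coefficients or residuals approach zero, so general convergence results have required smoothing or damping. We show that neither is needed. For the squared, Huber and absolute losses, with the lasso, SCAD, MCP or hard thresholding penalty and any design, every run that never divides by zero or meets a singular matrix converges to a stationary point. For least absolute deviations, basis pursuit, the lasso and the generalized lasso, the unmodified algorithm converges to a global minimizer for every data set and almost every choice of initial weights. Uniqueness, nondegeneracy and null space conditions are not assumed. This settles the convergence problem for unregularized reweighted least squares in $L_1$ minimization. For purely $L_1$ criteria the convergence is at least linear, and we find its exact asymptotic rate. Finally, under restricted strong convexity, a minimum signal condition and a bounded signal-to-noise ratio, the SCAD iterates converge to the oracle estimator from a start that does not depend on the data, even with far more variables than observations.

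**Key Words:** Basis pursuit, iteratively reweighted least squares, Lawson's algorithm, least absolute deviations, oracle estimator, SCAD, strict Chebyshev approximation.

**Abbreviated title:** Local Quadratic Approximation

## 1 Introduction

A criterion that selects variables must be singular at the origin, which makes it awkward to minimize. Fan and Li (2001) dealt with this by replacing each singular term with a quadratic that is tangent at the current estimate. Their local quadratic approximation (LQA) turns penalized least squares, penalized robust regression and penalized likelihood into a sequence of ridge regressions. They checked its convergence numerically on an orthonormal design. They also pointed out its weakness: a coefficient or residual near zero receives an enormous weight, and one that reaches zero never moves again. The algorithm might therefore settle on a submodel that does not solve the problem.

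The same difficulty is much older. It arises in the iteratively reweighted least squares (IRLS) method for least absolute deviations (Schlossmacher 1973; Osborne 1985), and in Lawson's (1961) dual method for Chebyshev approximation. The usual response has been to change the algorithm. Hunter and Li (2005) and Beck (2015) smooth the weights. Zou and Li (2008) use a linear approximation instead, and Wang, Kim and Li (2013) and Fan, Xue and Zou (2014) prove oracle properties for algorithms of that type. For basis pursuit, Daubechies *et al.* (2010) and Kümmerle, Mayrink Verdun and Stöger (2021) use a decreasing smoothing parameter and obtain linear rates under a null space property.

Less is known about the algorithm itself. Kuhn (1973) proved that Weiszfeld's iteration for the spatial median converges unless it lands on a data point. The squared loss with a coordinatewise $L_1$ penalty is treated by Fuchs (2007) and by Figueiredo, Bioucas-Dias and Nowak (2007). In these cases the multipliers that certify optimality are determined by the limit point. They are not so determined for tied data, for penalties on linearly dependent contrasts, or for a sparse solution of basis pursuit. Straszak and Vishnoi (2022) exhibit a start from which IRLS fails, prove convergence of a damped version, and describe convergence of the unmodified iteration as an important open problem.

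We show that an exact zero is the only way in which a singular weight can trap the algorithm. For a class of losses and penalties that includes the absolute loss and SCAD, a run that remains well defined converges, and its limit satisfies the full optimality conditions. When the criterion is a sum of squares and absolute values, harmful zeros occur only for a null set of initial weights, whatever the data. We also identify the limit of the multipliers. It is the solution of a lexicographic minimax problem, and it gives the exact rate at which each vanishing residual tends to zero. The main tool is a lemma on ratios of successive iterates, which tolerates perturbations that vanish arbitrarily slowly.

In Section 2 we explain the difficulty for absolute deviations and state this lemma. The general algorithm is described in §3.1, and its convergence is established in §3.2. We show in §3.3 that harmful zeros are exceptional, and we obtain the oracle property in §3.4. Section 4 contains examples and Section 5 concludes. All proofs are in the Appendix.

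## 2 Reweighted least squares and absolute deviations

Consider minimizing $\sum_{i=1}^m|r_i(\beta)|$, where $r_i(\beta)=\mathbf a_i^\top\beta-b_i$. Write $r_i^t=r_i(\beta^t)$. IRLS takes $\beta^{t+1}$ to minimize $\sum_i r_i(\beta)^2/|r_i^t|$. Its normal equations are

$$
r_i^{t+1}=|r_i^t|\,g_i^{t+1},\qquad \sum_i g_i^{t+1}\mathbf a_i=0. \tag{2.1}
$$

Suppose that $\beta^t\to\bar\beta$, and let $N=\{i:r_i(\bar\beta)=0\}$. For $i\notin N$, $g_i^t$ tends to the sign of $r_i(\bar\beta)$. The point $\bar\beta$ is optimal exactly when these signs can be completed by numbers $g_i\in[-1,1]$, $i\in N$, such that $\sum_i g_i\mathbf a_i=0$.

If the vectors $\mathbf a_i$, $i\in N$, are linearly independent, then (2.1) forces every $g_i^t$ to converge. A limit larger than one in absolute value would make $|r_i^t|$ grow geometrically, so $\bar\beta$ is optimal. This is Kuhn's repulsion argument.

If these vectors are dependent, the argument fails. The multipliers then depend on the relative sizes of residuals that all tend to zero, possibly on very different scales. One step with $g_i^t$ near zero can also undo any amount of earlier growth. We have to prove that the multipliers settle down.

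### 2.1 Convergence of the ratios

A point $h$ of an affine set $\mathcal L\subset\mathbb R^m$ is its *strict Chebyshev point* if, for every other $h'\in\mathcal L$,

$$
\max_{i:\,h_i\ne h_i'}|h_i|<\max_{i:\,h_i\ne h_i'}|h_i'|. \tag{2.2}
$$

There is at most one such point. It minimizes the largest absolute coordinate, then the second largest, and so on. It is the strict approximation of Rice (1962).

**Lemma 1.** Let $V$ be a subspace of $\mathbb R^m$ and let $\mathbf c\in\mathbb R^m$. Let $x^0,x^1,\ldots$ be vectors in $V$ with no zero coordinate, and put $h_i^{t}=x_i^{t}/|x_i^{t-1}|$. If $\operatorname{dist}(h^t,\mathbf c+V^\perp)\to0$, then $h^t$ converges to the strict Chebyshev point of $\mathbf c+V^\perp$.

No rate is assumed for the distance. This lets us apply the lemma to nonlinear problems and prove it by induction. The key observation is that, after the sequence is rescaled by its growth exponent, the quantity $\langle\mathbf c,x^t\rangle-\|x^t\|_1$ is eventually monotone in spite of the perturbation. It follows that one coordinate of $h^t$ converges. Removing that coordinate leaves a problem of the same kind.

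## 3 Convergence of the local quadratic approximation

### 3.1 Penalized least squares and likelihood

We consider criteria of the form

$$
Q(\beta)=\ell(\beta)+\sum_{i=1}^m\rho_i(|r_i(\beta)|),\qquad r_i(\beta)=\mathbf a_i^\top\beta-b_i,\qquad\beta\in\mathbb R^d. \tag{3.1}
$$

In regression problems $\ell=0$, and the sum has one term for each observation and one for each penalized coefficient or contrast. We call every $r_i$ a residual. In likelihood problems $\ell$ is the negative log-likelihood. Linear constraints are handled by parametrizing the feasible set.

Put $\omega_i(u)=\rho_i'(u)/u$ and $\lambda_i=\rho_i'(0+)$. Term $i$ is *singular* if $\lambda_i>0$. Conditions (A) and (B) in the Appendix require that $\rho_i$ be nondecreasing, continuously differentiable and piecewise analytic on $[0,\infty)$. They also require that $\omega_i$ be nonincreasing, with negative left derivative at its first zero if it has one. The conditions hold for the squared, Huber and absolute losses, and for the $L_1$, SCAD, hard thresholding and minimax concave (MCP; Zhang 2010) penalties.

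With $\omega_i^t=\omega_i(|r_i^t|)$, the algorithm is

$$
\beta^{t+1}=\beta^t+\theta_t\Delta^t,\qquad \Delta^t=-M_t^{-1}\nabla Q(\beta^t),\qquad M_t=H_t+\sum_i\omega_i^t\mathbf a_i\mathbf a_i^\top. \tag{3.2}
$$

Here $H_t$ is the curvature matrix used for $\ell$, and $H_t=0$ in regression problems. The case of interest is $\theta_t\equiv1$. It is then the LQA algorithm of Fan and Li, with no deletion of small coefficients and no perturbation of the weights. For a reason given in Remark 1, we allow any $\theta_t\in[1/2,1]$ with $\theta_t\to1$. A run is *regular* if, at every step, $M_t$ is invertible and no singular term has a zero residual.

The multipliers $g_i^{t+1}=\omega_i^t\,r_i(\beta^t+\Delta^t)$ satisfy

$$
\nabla\ell(\beta^t)+H_t\Delta^t+\sum_i g_i^{t+1}\mathbf a_i=0. \tag{3.3}
$$

A point $\bar\beta$ with residuals $\bar r_i$ is *stationary* if there is a vector $g$, called a multiplier at $\bar\beta$, such that

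$$
\nabla\ell(\bar\beta)+\sum_i g_i\mathbf a_i=0,\qquad
\begin{cases}g_i=\rho_i'(|\bar r_i|)\operatorname{sgn}\bar r_i&\text{if }\bar r_i\neq0,\\ |g_i|\le\lambda_i&\text{if }\bar r_i=0.\end{cases} \tag{3.4}
$$

All directional derivatives of $Q$ are nonnegative at such a point. If $Q$ is convex, the point is a global minimizer.

### 3.2 Convergence and stationarity

**Theorem 1.** Let $\ell=0$ and $H_t=0$, and assume Conditions (A) and (B). Then every regular run converges to a point $\bar\beta$. Let $N$ be the set of singular terms with $\bar r_i=0$.

(i) (**Stationarity**) The point $\bar\beta$ is stationary, and $g^t$ converges to a multiplier $\bar g$ at $\bar\beta$.

(ii) (**Limiting multiplier**) The vector $(\bar g_i/\lambda_i)_{i\in N}$ is the strict Chebyshev point of the affine set of all $(g_i/\lambda_i)_{i\in N}$ that solve the equation in (3.4) with $g_i=\bar g_i$ for $i\notin N$.

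(iii) (**Exact rates**) For each $i\in N$, $|r_i^{t+1}|/|r_i^t|\to|\bar g_i|/\lambda_i$.

The theorem does not assume that the design has full rank, that the level sets of $Q$ are bounded, or that the stationary points are isolated. The next result covers penalized likelihood. Its first part includes the Newton form $H_t=\nabla^2\ell(\beta^t)$ when $\ell$ is twice continuously differentiable.

**Theorem 2.** Assume Condition (A), and let $\ell$ be continuously differentiable.

(a) If a regular run converges and the matrices $H_t$ are bounded, then conclusions (i)–(iii) of Theorem 1 hold.

(b) If $\ell$ is real analytic and $H_t\equiv H$ is positive definite with $\nabla^2\ell\preceq H$ everywhere, then every bounded regular run converges.

For logistic regression with a design $\mathbf X$ of full column rank, one can take $H=\mathbf X^\top\mathbf X/4$.

**Remark 1.** When $r_i^t\ne0$, at most one value of $\theta_t$ makes $r_i^{t+1}=0$. Exact zeros can therefore always be avoided: take the full step when it produces no zero, and otherwise shorten it by a fraction less than $1/(t+2)$. In regression problems, $M_t$ is invertible whenever the $\mathbf a_i$ whose weights never vanish span $\mathbb R^d$. For example, absolute loss with the SCAD penalty on a design of full column rank then converges to a stationary point from every start with nonzero coefficients and residuals.

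### 3.3 Exact zeros are exceptional

From now on $\theta_t\equiv1$. As usual, a singular residual that becomes exactly zero is held at zero afterwards.

**Theorem 3.** Let $\ell=0$, let each $\rho_i(u)$ be a positive multiple of $u$ or of $u^2$, and let the $\mathbf a_i$ span $\mathbb R^d$. Let $\beta^0$ be the weighted least squares fit in which the squared terms have their own weights and the absolute terms have arbitrary positive initial weights. For all $\mathbf a_i$ and $b_i$, the following holds for Lebesgue almost every choice of initial weights.

(i) (**Global convergence**) The iterates converge to a global minimizer $\bar\beta$ of $Q$.

(ii) (**Linear rate**) Suppose that all terms are absolute values. Then $\bar\beta$ lies in the relative interior of the set of minimizers, and

$$
\|\beta^t-\bar\beta\|^{1/t}\to\gamma=\min_g\max_{i\in N}\frac{|g_i|}{\lambda_i}<1.
$$

Here $N$ is the set of residuals that vanish at every minimizer, the minimum is over all multipliers, and $\gamma=0$ if $N$ is empty. In particular, $\gamma$ does not depend on the start.

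Theorem 3 covers least absolute deviations, basis pursuit, the lasso, the lasso with absolute loss, and the generalized and fused lasso. The null set cannot be removed (Example 4.1).

A bounded penalty gives zero weight to large coefficients, so the iteration forgets part of its start. In that case we use the randomness of the response. Let

$$
Q(\beta)=\tfrac12\|\mathbf y-\mathbf X\beta\|^2+n\sum_{j=1}^dp_\lambda(|\beta_j|), \tag{3.5}
$$

where $\mathbf X$ is $n\times d$ with columns $\mathbf x_j$. Let $J_t=\{j:p_\lambda'(|\beta_j^t|)=0\}$. Call a set $J$ *admissible* if the columns indexed by $J\cup\{j\}$ are linearly independent for every $j$.

**Theorem 4.** Let $p_\lambda$ be the SCAD, MCP, hard thresholding or $L_1$ penalty. Fix $\mathbf X$, $\lambda>0$ and a start $\beta^0$ with no zero entry. For almost every $\mathbf y\in\mathbb R^n$ and every $t$, if $J_0,\dots,J_t$ are admissible, then $\beta^{t+1}$ is defined and has no zero entry. In particular, if $\mathbf X$ has full column rank, then for almost every $\mathbf y$ the run is regular and converges to a stationary point.

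For a bounded penalty and a design of full column rank, a start with large entries makes $\beta^1$ the ordinary least squares estimate. The initial value suggested by Fan and Li is therefore included.

### 3.4 Oracle properties

Let $\mathbf y=\mathbf X\beta^*+\varepsilon$, where $\beta^*$ has support $S$ of size $s$ and $\|\mathbf x_j\|^2=n$. Let $p_\lambda$ be the SCAD penalty with parameter $a>2$. Thus $p_\lambda(0)=0$, and $p_\lambda'$ equals $\lambda$ on $[0,\lambda]$, decreases linearly to zero at $a\lambda$, and vanishes afterwards. We assume restricted strong convexity: for some $\alpha\in(0,1]$ and $\tau\ge0$,

$$
\|\mathbf Xv\|^2/n\ge\alpha\|v\|^2-\tau\|v\|_1^2\qquad\text{for all }v. \tag{3.6}
$$

For Gaussian designs whose covariance has eigenvalues bounded away from zero and infinity, this holds with high probability with $\tau$ of order $\log d/n$ (Raskutti, Wainwright and Yu 2010). Let $\hat\beta^o$ be the least squares estimator on $S$, and put

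$$
z=\mathbf X^\top(\mathbf y-\mathbf X\hat\beta^o)/n,\qquad k=Q(\beta^0)/(n\lambda^2).
$$

**Theorem 5.** (**Oracle property**) Assume (3.6), and fix $\beta^0$ with no zero entry. For almost every $\mathbf y$ such that

$$
\tau(k+s+1)\le\alpha/8,\qquad\|z\|_\infty\le\alpha\lambda/4,\qquad\min_{j\in S}|\hat\beta_j^o|\ge(a+4/\alpha)\lambda, \tag{3.7}
$$

the LQA iterates for (3.5) converge to $\hat\beta^o$, and $\limsup_t\|\beta^t-\hat\beta^o\|^{1/t}\le\|z\|_\infty/\lambda\le1/4$.

**Corollary 1.** Let $\varepsilon\sim N(0,\sigma^2I_n)$, $d\to\infty$ and $(s+1)\log d=o(n)$. Suppose that (3.6) holds with $\alpha$ fixed and $\tau\le C_0\log d/n$, and that $\|\mathbf X\beta^*\|^2\le C_0n\sigma^2$. Take $\lambda=A\sigma\sqrt{\log d/n}$, where $A$ is a large enough constant depending on $\alpha$ and $C_0$. Suppose that $\min_{j\in S}|\beta_j^*|\ge(a+1+4/\alpha)\lambda$. Then, from any nonrandom start with no zero entry and $\|\beta^0\|_1\le\sigma$, the iterates converge to $\hat\beta^o$ with probability tending to one.

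No initial estimator, path of tuning parameters or side constraint is needed. Uniqueness of sparse stationary points under conditions of this kind is familiar (Zhang and Zhang 2012; Loh and Wainwright 2017). The new part is that the unsmoothed iteration reaches that point.

## 4 Examples

**Example 4.1.** (Exceptional starts) Let $Q(\beta)=\sum_i|\beta-y_i|$ with data $0,1,2,3,9$. Equal initial weights give the mean $3$, which is a data point. The algorithm stays there, although the median is $2$. Near $3$ the multiplier is close to $-2$, so the distance to $3$ nearly doubles at each step. An iterate at distance $\epsilon$ needs about $\log_2(1/\epsilon)$ steps to escape. Hence no bound on the number of iterations can be uniform in the start. Moreover, freezing residuals below any positive cutoff gives the wrong answer for an open set of initial weights. Without the cutoff, failure is confined to a null set.

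**Example 4.2.** (Basis pursuit) Suppose that $\min\{\|v\|_1:\Phi v=\mathbf y\}$ has a unique solution $v^*$, with support $S$, and that $\ker\Phi\ne\{0\}$. By Theorem 3 and linear programming duality, IRLS converges to $v^*$ from almost all initial weights, with rate

$$
\gamma=\max_{0\neq v\in\ker\Phi}\frac{|\langle\operatorname{sgn}v_S^*,v_S\rangle|}{\|v_{S^c}\|_1}.
$$

This is at most the null space constant of order $|S|$, and it is less than one even when the null space property fails.

**Example 4.3.** (Fused lasso) Let $Q(\beta)=\frac12\|\mathbf y-\beta\|^2+|\beta_1|+|\beta_2|+|\beta_1-\beta_2|$ with $\mathbf y=(1.2,-0.2)^\top$. The minimizer is $0$. The multipliers of the three absolute terms are $(1.2-u,\,u-0.2,\,u)$ with $u\in[0.2,1]$. The algorithm selects $u=0.6$. So for almost all initial weights, $\beta_1^t$ and $\beta_1^t-\beta_2^t$ decay with limiting ratio $0.6$, and $\beta_2^t$ with limiting ratio $0.4$.

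**Example 4.4.** (Lawson's algorithm) To minimize $\|g\|_\infty$ over an affine set $\mathbf c+U$, Lawson (1961) lets $g^{t+1}$ minimize $\sum_iw_i^tg_i^2$ over this set and puts $w_i^{t+1}=w_i^t|g_i^{t+1}|$. Normalizing the weights does not affect $g^t$. The classical theory assumes a Haar condition (Rice and Usow 1968; Cline 1972). Apply Lemma 1 with $V=U^\perp$ and $x_i^{t+1}=w_i^tg_i^{t+1}$. It shows that, for every subspace $U$, a run in which no weight vanishes converges to the strict Chebyshev approximation.

## 5 Conclusion

Small coefficients and residuals can delay the local quadratic approximation, but only exact zeros can trap it at a nonstationary point. For sums of squares and absolute values, harmful zeros occur only for a null set of initial weights. For SCAD-penalized least squares with a design of full column rank, zeros occur only for a null set of responses. Under the conditions of §3.4, the algorithm computes the oracle estimator in high dimensions.

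The results concern exact arithmetic, and the rates are asymptotic. For a general nonconvex criterion we prove stationarity, not local minimality. For the absolute loss with a nonconvex penalty, we rule out zeros only by the occasional shortening of a step described in Remark 1. Bounding the number of iterations from a random start remains open.

## Appendix: Proofs

Products, quotients, signs and absolute values of vectors are taken coordinatewise, with $\operatorname{sgn}0=0$. The letters $\kappa$ and $C$ denote positive constants that do not depend on $t$.

**Regularity Conditions:**

(A) Each $\rho_i$ is nondecreasing, nonconstant and continuously differentiable on $[0,\infty)$. This half-line is a finite union of closed intervals, on each of which $\rho_i$ agrees with a function analytic in a neighborhood of the interval. The weight $\omega_i(u)=\rho_i'(u)/u$ is nonincreasing on $(0,\infty)$.

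(B) If $\omega_i$ has a zero, then its left derivative at its first zero $u_i^*$ is negative.

For a nonsingular term, $\omega_i$ extends continuously to $0$. By (A), $u\mapsto\rho_i(\sqrt u)$ is concave. Hence, whenever $\omega_i(|r|)$ is finite,

$$
\rho_i(|r'|)\le\rho_i(|r|)+\tfrac12\omega_i(|r|)(r'^2-r^2). \tag{A.1}
$$

We begin with two facts about sign patterns. The first is the boundedness of scaled projections (see Stewart 1989). Inequalities like the second were used by Tseng and Luo (1992) for the affine scaling method.

**Lemma 2.** Let $V$ be a subspace of $\mathbb R^m$. Consider pairs $(v,f)$ with $v\in V$ and $\operatorname{sgn}v=\operatorname{sgn}f$.

(i) There is $C$, depending only on $V$, such that $\|f\|_\infty\le C\operatorname{dist}(f,V^\perp)$ for all such pairs.

(ii) For each $\mathbf c$ there is $\kappa>0$ such that $\langle v,f\rangle\ge\kappa\|v\|_1$ for all such pairs with $f\in\mathbf c+V^\perp$.

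**Proof of Lemma 2:**

(i) For each sign pattern occurring in $V$, fix one vector $v'\in V$ with that pattern. If $f$ has this pattern, then

$$\sum_i|v_i'||f_i|=\langle v',f\rangle\le\|v'\|\operatorname{dist}(f,V^\perp),$$

and $v_i'\ne0$ wherever $f_i\neq0$. There are finitely many patterns.

(ii) Fix a pattern $\sigma$ attained by some $f\in\mathbf c+V^\perp$. On the closed cone $\{v\in V:\operatorname{sgn}v_i\in\{0,\sigma_i\}\text{ for all }i\}$ we have $\langle v,\mathbf c\rangle=\langle v,f\rangle>0$ unless $v=0$. By compactness, $\langle v,\mathbf c\rangle\ge\kappa_\sigma\|v\|_1$ on this cone. Take the minimum over $\sigma$. ∎

**Proof of Lemma 1:**

We prove convergence by induction on $m$, the case $m=0$ being empty. We identify the limit at the end.

Since $h^t$ has the signs of $x^t\in V$, Lemma 2(i) shows that $h^t$ is bounded, and that $h^t\to0$ if $\mathbf c\in V^\perp$. Assume therefore that $\mathbf c\notin V^\perp$.

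At time $t$, put $w=|x^t|$, $\sigma=\operatorname{sgn}x^t$ and $h=h^{t+1}$. Let $g$ minimize $\sum_iw_ig_i^2$ over $\mathbf c+V^\perp$, so that $wg\in V$. Put $e=h-g$. Then $we=x^{t+1}-wg\in V$, and $\operatorname{dist}(e,V^\perp)=\operatorname{dist}(h,\mathbf c+V^\perp)$. Lemma 2(i) gives

$$\eta_t:=\|e\|_\infty\to0.$$

*Step 1: the growth exponent.* Let $\Gamma=\limsup_t\|x^t\|_1^{1/t}$. It is finite because $h^t$ is bounded. By Lemma 2(ii),

$$
\langle\mathbf c,x^{t+1}\rangle=\sum_iw_ig_i(g_i+e_i)\ge(\kappa-\eta_t)\|wg\|_1 .
$$

Moreover $\|wg\|_1>0$, and $\|wg\|_1\ge|\langle g,x^t\rangle|=|\langle\mathbf c,x^t\rangle|$. So for large $t$, $\langle\mathbf c,x^{t+1}\rangle$ is positive and at least $(\kappa/2)|\langle\mathbf c,x^t\rangle|$. Thus $\Gamma>0$. Replacing $x^t$ by $\Gamma^{-t}x^t$ and $\mathbf c$ by $\mathbf c/\Gamma$, we may assume that $\Gamma=1$.

*Step 2: a monotone quantity.* Put

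$$
E_t=\langle\mathbf c,x^t\rangle-\|x^t\|_1,\qquad f=g-\sigma,\qquad D_t=\sum_iw_if_i^2 .
$$

We have $wf=wg-x^t\in V$ and $f\in\mathbf c-\sigma+V^\perp$. Apply Lemma 2(ii) to the finitely many vectors $\mathbf c-\sigma$, and note that $E_t=\sum_iw_i\sigma_if_i$. This gives a constant $\kappa\in(0,1]$, fixed from now on, such that

$$
|E_t|\le\|wf\|_1\le D_t/\kappa. \tag{A.2}
$$

Choose $t_1$ so that $\eta_t\le\kappa/20$ for $t\ge t_1$. Since $\langle\mathbf c,x\rangle=\langle g,x\rangle$ for $x\in V$,

$$
E_{t+1}-E_t=\sum_iw_i\phi_i(h_i),\qquad\phi_i(u)=g_iu-|u|-g_i\sigma_i+1 .
$$

The inequality $|g_i|\le(g_i^2+1)/2$ gives $\phi_i(g_i)\ge f_i^2/2$.

If $|f_i|<1/2$, then $g_i$ and $h_i$ both have sign $\sigma_i$, and $\phi_i(h_i)-\phi_i(g_i)=f_ie_i$. Otherwise the Lipschitz constant of $\phi_i$ is $|g_i|+1\le5|f_i|$. In both cases

$$\phi_i(h_i)\ge f_i^2/2-5\eta_t|f_i|.$$

Summing and using (A.2), we obtain for $t\ge t_1$

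$$
E_{t+1}-E_t\ge D_t/4\ge(\kappa/4)|E_t|. \tag{A.3}
$$

If $E_t>0$ for some $t\ge t_1$, then $E_t$ grows geometrically. This contradicts $|E_t|\le C\|x^t\|_1$ and $\Gamma=1$. Hence $\epsilon_t:=-E_t\ge0$ for $t\ge t_1$, and (A.3) gives

$$\epsilon_{t+1}\le(1-\kappa/4)\epsilon_t,\qquad D_t\le4\epsilon_t.$$

By (A.2), $w_i|f_i|\le4\epsilon_t/\kappa$. So for every $i$,

$$
|h_i^{t+1}-\operatorname{sgn}x_i^t|\le\eta_t+\frac{4\epsilon_t}{\kappa|x_i^t|}. \tag{A.4}
$$

*Step 3: one coordinate converges.* Since $\Gamma=1$ while $\epsilon_t$ decays geometrically, there are $i$ and $t\ge t_1$ with $\epsilon_t/|x_i^t|\le\kappa^2/64$. The right side of (A.4) is then at most $\kappa/8$. Hence $x_i^{t+1}$ has the same sign as $x_i^t$, and

$$
\frac{\epsilon_{t+1}}{|x_i^{t+1}|}\le\frac{1-\kappa/4}{1-\kappa/8}\cdot\frac{\epsilon_t}{|x_i^t|}.
$$

The argument repeats at all later times. So the sign of $x_i^t$ stays constant and $\epsilon_t/|x_i^t|\to0$. By (A.4), $h_i^t$ converges.

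*Step 4: induction.* Let a prime denote deletion of coordinate $i$. Then $(x^t)'\in V'$, and

$$(V')^\perp=\{u':u\in V^\perp,\ u_i=0\}.$$

Write $h^t=\mathbf c+u^t+o(1)$ with $u^t\in V^\perp$. By Step 3, $u_i^t$ converges. Choose $u^*\in V^\perp$ with $u_i^*=1$ if there is such a vector, and put $u^*=0$ otherwise. In either case $u^t-u_i^tu^*$ lies in $V^\perp$ and has $i$th coordinate zero. Therefore

$$\operatorname{dist}\{(h^t)',\ \tilde{\mathbf c}'+(V')^\perp\}\to0,\qquad\tilde{\mathbf c}=\mathbf c+(\lim_tu_i^t)\,u^*.$$

By the induction hypothesis, $(h^t)'$ converges. Hence $h^t$ converges.

*Step 5: the limit.* Let $h\in\mathbf c+V^\perp$ now denote the limit, so that $|x_i^t|^{1/t}\to|h_i|$ for each $i$. Take $0\ne u\in V^\perp$, and put

$$\mu=\max_{i:u_i\ne0}|h_i|,\qquad I=\{i:u_i\ne0,\ |h_i|=\mu\}.$$

To verify (2.2), it suffices to find $i\in I$ with $|h_i+u_i|>\mu$. This is clear if $\mu=0$.

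If $\mu>0$, then $\langle u,x^t\rangle=0$ implies that $\sum_{i\in I}u_ix_i^t=o(\sum_{i\in I}|x_i^t|)$. For $i\in I$ and large $t$, $x_i^t$ has the sign of $h_i$. So $u_ih_i$ cannot be negative for all $i\in I$. An index with $u_ih_i>0$ has $|h_i+u_i|>\mu$. ∎

**Proof of Theorem 1:**

*Step 1: boundedness.* Let $P=\{i:\omega_i^t>0\}$, and let $A_P$ have rows $\mathbf a_i^\top$, $i\in P$. It has full column rank because $M_t$ is invertible. By (3.3), $g_P^{t+1}\in\ker A_P^\top$.

The residual vector $r_P(\beta^t+\Delta^t)$ has the signs of $g_P^{t+1}$, and it lies within $\|b\|$ of the range of $A_P$. Lemma 2(i), with $V=\ker A_P^\top$, bounds this vector by a constant. There are finitely many sets $P$, so the points $\beta^t+\Delta^t$ are bounded. Since $\beta^{t+1}$ is a convex combination of $\beta^t$ and $\beta^t+\Delta^t$, the run is bounded.

*Step 2: descent.* Put $G_t^2=(\Delta^t)^\top M_t\Delta^t$. We show that

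$$
Q(\beta^t)-Q(\beta^{t+1})\ge\tfrac38G_t^2,\qquad Q(\beta^t)-Q(\beta^{t+1})\ge\kappa\|\Delta^t\|^2. \tag{A.5}
$$

Drop the time index, and put $\delta_i=\mathbf a_i^\top\Delta$ and $g_i=\omega_i(r_i+\delta_i)$. By (3.3), $\sum_ig_i\delta_i=0$. So the decrease in $Q$ equals $\sum_iq_i$, where

$$
q_i=\rho_i(|r_i|)-\rho_i(|r_i+\theta\delta_i|)+\theta g_i\delta_i\ge(\theta-\theta^2/2)\,\omega_i\delta_i^2 \tag{A.6}
$$

by (A.1). This gives the first inequality. For $\theta=1$ its constant is $1/2$.

For the second, let $\sigma_i=\operatorname{sgn}g_i$ and define

$$
\psi(v)=\max\{|\mathbf a_i^\top v|:i\in P,\ \sigma_i\mathbf a_i^\top v\le0\},
$$

with an empty maximum equal to zero. This function is continuous and positively homogeneous. If $\psi(v)=0$, then $\sum_{i\in P}|g_i|\sigma_i\mathbf a_i^\top v=0$ forces $A_Pv=0$, and so $v=0$. There are finitely many pairs $(P,\sigma)$, so $\psi(v)\ge\kappa\|v\|$ uniformly in $t$.

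Hence, if $\Delta\neq0$, some $i\in P$ has $|\delta_i|\ge\kappa\|\Delta\|$ and $(r_i+\delta_i)\delta_i\le0$. The second property says that $r_i+\delta_i$ lies between $0$ and $r_i$. It remains to show that $q_i\ge\kappa\delta_i^2$ for this $i$.

Put $u=|r_i|$. If $\omega_i$ has no zero, then $\omega_i(u)$ is bounded below by Step 1, and (A.6) suffices. Otherwise $u<u_i^*$. By (B) we can fix $\epsilon\in(0,u_i^*/4)$ such that $\omega_i'\le-\kappa$ on $(u_i^*-2\epsilon,u_i^*)$. If $u\le u_i^*-\epsilon$, then (A.6) again suffices. If $u>u_i^*-\epsilon$, then

$$
q_i=\int_{u-\theta|\delta_i|}^u\{v\,\omega_i(v)-(u-|\delta_i|)\,\omega_i(u)\}\,dv\ \ge\int_{u-\epsilon|\delta_i|/u_i^*}^uv\{\omega_i(v)-\omega_i(u)\}\,dv .
$$

In the last integral, $v\ge u_i^*/2$ and $\omega_i(v)-\omega_i(u)\ge\kappa(u-v)$. So it is at least a constant times $\delta_i^2$. This proves (A.5).

*Step 3: convergence.* We adapt the argument of Kurdyka (1998), and its discrete form in Absil, Mahony and Andrews (2005), to the singular metric of the algorithm.

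Let $M(\beta)=H+\sum_i\omega_i(|r_i(\beta)|)\mathbf a_i\mathbf a_i^\top$, where $H=0$ in this theorem. Let $\mathcal D$ be the set of points, in an open ball containing the run, at which no singular residual vanishes and $M$ is positive definite. On $\mathcal D$ put $G=(\nabla Q^\top M^{-1}\nabla Q)^{1/2}$, so that $G(\beta^t)=G_t$.

By (A), the set $\mathcal D$ and the functions $Q$, $M$ and $G$ on it are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries and Miller 1996). Infima of definable families are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on $(0,v_0)$ is $C^1$ and monotone once $v_0$ is small enough.

Let $\bar Q=\lim Q(\beta^t)$ and $v_t=Q(\beta^t)-\bar Q$. If some $v_t=0$, the run is eventually constant by (A.5). Otherwise the values of $Q-\bar Q$ on $\mathcal D$ accumulate at $0$ from above, so they include an interval $(0,v_0)$. On this interval define

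$$
\mu(v)=\inf\{G(\beta):\beta\in\mathcal D,\ Q(\beta)=\bar Q+v\}.
$$

Select a definable curve $\zeta(v)\in\mathcal D$ with $Q(\zeta(v))=\bar Q+v$ and $G(\zeta(v))<\mu(v)+v$. After reducing $v_0$, the curve is $C^1$, and its coordinates and the functions $r_i\circ\zeta$ are monotone. The chain rule and the Cauchy–Schwarz inequality give

$$
\frac1{\mu(v)+v}\le\{\zeta'^\top M(\zeta)\zeta'\}^{1/2}\le C\|\zeta'\|_1+C\sum_{i\text{ singular}}\frac{|(r_i\circ\zeta)'|}{|r_i\circ\zeta|^{1/2}} .
$$

The right side is integrable on $(0,v_0)$, because the functions involved are monotone and bounded and $u^{-1/2}$ is integrable at $0$.

Since $1/v$ is not integrable, we cannot have $\mu(v)<v$ for all small $v$. By definability, $\mu(v)\ge v$ for all small $v$. So $1/\mu$ is integrable near $0$. We may also take $\mu$ to be monotone. If it is nonincreasing, we replace it by a positive constant that bounds it from below near $0$. Thus we may assume that $\mu$ is nondecreasing.

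By (A.5), $v_t-v_{t+1}\ge\kappa G_t\|\Delta^t\|$. So for large $t$,

$$
\kappa\|\Delta^t\|\le\frac{v_t-v_{t+1}}{\mu(v_t)}\le\int_{v_{t+1}}^{v_t}\frac{dv}{\mu(v)}.
$$

Hence $\sum_t\|\Delta^t\|<\infty$, and $\beta^t$ converges to some $\bar\beta$.

*Step 4: stationarity.* In this step we allow any continuously differentiable $\ell$ and bounded $H_t$. Convergence implies that $\Delta^t\to0$. For $i\notin N$, $g_i^t\to\bar g_i:=\omega_i(|\bar r_i|)\bar r_i$, which is the value required in (3.4).

Let $B$ have rows $\lambda_i\mathbf a_i^\top$, $i\in N$, and let $V$ be its range. Put

$$
x^t=B(\beta^t-\bar\beta)=(\lambda_ir_i^t)_{i\in N},\qquad f^t=(g_i^t/\lambda_i)_{i\in N}.
$$

By (3.3),

$$B^\top f^t\to-\nabla\ell(\bar\beta)-\sum_{i\notin N}\bar g_i\mathbf a_i.$$

This limit equals $B^\top\mathbf c$ for some $\mathbf c$. Hence $\operatorname{dist}(f^t,\mathbf c+V^\perp)\to0$, and $\mathbf c+V^\perp$ is the affine set in part (ii).

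For large $t$, $f^{t+1}$ has the signs of $B(\beta^t+\Delta^t-\bar\beta)\in V$. So it is bounded, by Lemma 2(i). Now

$$
h_i^{t+1}:=\frac{x_i^{t+1}}{|x_i^t|}=(1-\theta_t)\operatorname{sgn}r_i^t+\theta_t\frac{\lambda_i}{\rho_i'(|r_i^t|)}f_i^{t+1}=f_i^{t+1}+o(1).
$$

By regularity, $x^t$ has no zero coordinate. Lemma 1 shows that $h^t$ and $f^t$ converge to the strict Chebyshev point $h$ of $\mathbf c+V^\perp$.

Finally, $|x_i^{t+1}|/|x_i^t|\to|h_i|$ while $x_i^t\to0$. Therefore $|h_i|\le1$. Setting $\bar g_i=\lambda_ih_i$ for $i\in N$ proves (i)–(iii). ∎

**Proof of Theorem 2:**

Part (a) is Step 4 above. For (b), the bound $\nabla^2\ell\preceq H$ and (A.1) give

$$Q(\beta^t)-Q(\beta^{t+1})\ge(\theta_t-\theta_t^2/2)G_t^2.$$

Since $M_t\succeq H\succ0$, both inequalities in (A.5) hold. Step 3 now applies, because the restriction of $\ell$ to a ball is definable in $\mathbb R_{\rm an}$. ∎

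**Proof of Theorem 3:**

Let $I$ index the absolute terms. Rescale their $\mathbf a_i$ and $b_i$ so that $\lambda_i=1$, and let $A_I$ have rows $\mathbf a_i^\top$, $i\in I$. For $w\in(0,\infty)^I$, let $\beta(w)$ be the fit that gives these terms the weights $1/w_i$, and let $M$ be its normal matrix.

Put $R(w)=r_I(\beta(w))$. This is a rational map into the affine space $\mathcal A=\{r_I(\beta):\beta\in\mathbb R^d\}$, whose direction space $V$ is the range of $A_I$. Differentiating the normal equations gives

$$
dR=A_IM^{-1}A_I^\top\operatorname{diag}(R_i/w_i^2)\,dw. \tag{A.7}
$$

*Step 1: residuals that always vanish.* Let $Z=\{i\in I:R_i\equiv0\}$. Every $\beta(w)$ lies in the affine set $\{r_Z=0\}$. So it is also the weighted fit for the reduced problem on this set, with the terms in $Z$ omitted. The run is therefore a run for the reduced problem, in which no $R_i$ vanishes identically.

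As long as the reduced run is regular, its multipliers, extended by $g_Z=0$, satisfy the normal equations (3.3) of the original problem. It thus suffices to prove that almost every reduced run is regular. Theorem 1 then gives a limit and a multiplier for the original problem, and convexity gives (i).

Also, every multiplier for the original problem restricts to one for the reduced problem. Since the limiting multiplier vanishes on $Z$ and is minimax for the reduced problem, the two problems have the same minimax value. We may therefore assume that $Z$ is empty.

*Step 2: almost every run is regular.* Outside a null set of $w$, all $R_i(w)$ are nonzero, and then (A.7) maps onto $V$. So preimages under $R$ of null subsets of $\mathcal A$ are null.

A *cell* is the set of points of $\mathcal A$ with a given sign pattern that has no zero. It is convex and relatively open. Call it *reachable* if it contains some $R(w)$. The iteration map is $T(x)=R(|x|)$, which is rational on each cell.

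Let $x^*=R(w)$ lie in a cell with pattern $\sigma$. On this cell, the function

$$
x\mapsto\sum_i|x_i^*|\,\{\log|x_i|-|x_i|/w_i\}
$$

tends to $-\infty$ at the boundary and at infinity. So it has a maximizer $x$, and the first order condition is

$$A_I^\top(x^*/|x|)=A_I^\top(x^*/w).$$

Thus $\beta(w)$ also solves the normal equations with $|x|$ in place of $w$, and $T(x)=x^*$.

By (A.7), the derivative of $T$ at $x$ is $A_IM^{-1}A_I^\top D$, where $D=\operatorname{diag}(\sigma_ix_i^*/x_i^2)$ is positive definite. If this derivative annihilates $v\in V$, then $A_I^\top Dv=0$. Hence $v^\top Dv=0$ and $v=0$. The Jacobian of $T$ is therefore a nonzero rational function on each reachable cell. So within such a cell, preimages under $T$ of null sets are null.

The points of $\mathcal A$ with a zero coordinate form a null set, and every iterate without a zero lies in a reachable cell. By induction on $t$, the initial weights for which a first zero occurs at step $t$ form a null set. Taking the union over $t$ proves (i).

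*Step 3: the rate.* Suppose now that all terms are absolute values, and consider a regular run. Put $v_t=Q(\beta^t)-Q(\bar\beta)$, $w=|r^t|$, $\sigma=\operatorname{sgn}r^t$ and $f=g^{t+1}-\sigma$. Then $wf=r^{t+1}-r^t\in V$ and $f\in-\sigma+V^\perp$. By (A.6) and Lemma 2(ii),

$$
v_t-v_{t+1}\ge\tfrac12\sum_iw_if_i^2\ge\kappa\|r^{t+1}-r^t\|_1. \tag{A.8}
$$

Summing gives $\|\beta^t-\bar\beta\|\le Cv_t$. Conversely, $v_t\le C\|\beta^t-\bar\beta\|$ because $Q$ is Lipschitz.

For large $t$, $|r_i^t-\bar r_i|\le w_i$ for every $i$. Hence, by (A.8),

$$
v_t\le\langle\sigma,r^t-\bar r\rangle=-\langle f,r^t-\bar r\rangle\le\|wf\|_1\le(v_t-v_{t+1})/\kappa .
$$

So $v_t$ and $\|\beta^t-\bar\beta\|$ decay geometrically. By Theorem 1(iii), $|\bar g_i|<1$ whenever $\bar r_i=0$.

For any multiplier $g$ at any minimizer, and any $\beta$,

$$
Q(\beta)-\min Q=\sum_i\{|r_i(\beta)|-g_ir_i(\beta)\}, \tag{A.9}
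$$

and each summand is nonnegative. So all minimizers have the same multipliers. Taking $g=\bar g$ shows that the minimizers are exactly the points with $r_i=0$ when $\bar r_i=0$ and $\bar g_ir_i\ge0$ otherwise. Thus $N=\{i:\bar r_i=0\}$. Since $\bar\beta$ satisfies these inequalities strictly, it lies in the relative interior.

For large $t$, (A.9) reduces to

$$v_t=\sum_{i\in N}(1-|\bar g_i|)\,|r_i^t|.$$

By Theorem 1(iii), $v_t^{1/t}\to\max_{i\in N}|\bar g_i|<1$. By Theorem 1(ii), this maximum equals $\gamma$. ∎

**Proof of Theorem 4:**

The iteration is $\beta^{t+1}=(\mathbf X^\top\mathbf X+\Omega_t)^{-1}\mathbf X^\top\mathbf y$. Here $\Omega_t$ is diagonal and nonnegative, and its diagonal vanishes exactly on $J_t$. The inverse exists if $J_t$ is admissible. We may assume that $J_0$ is admissible.

Each $\beta_j^1$ is a nonzero linear function of $\mathbf y$. Otherwise $v=(\mathbf X^\top\mathbf X+\Omega_0)^{-1}e_j$, with $e_j$ the $j$th unit vector, would satisfy $\mathbf Xv=0$ and $\Omega_0v=e_j$. It would then be a nonzero null vector supported on $J_0\cup\{j\}$, which is impossible.

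For admissible $J$, let $\hat\beta_J(\mathbf y)$ and $\hat e_J(\mathbf y)$ be the least squares coefficient and residual vectors on $J$. The coordinates of $\hat\beta_J(\mathbf y)$, and the quantities $\mathbf x_j^\top\hat e_J(\mathbf y)$ for $j\notin J$, are also nonzero linear functions of $\mathbf y$. Fix $\mathbf y$ at which none of these finitely many functions vanishes, and consider the responses $u\mathbf y$ with $u>0$.

On each piece of the penalty, either $p_\lambda'=0$ or $np_\lambda'(v)=\pi_0+\pi_1v$ with $\pi_0>0$. An *itinerary* prescribes a sign and a piece for each coordinate at finitely many times $1,2,\dots$, in such a way that each set $J_t$ is admissible. Under an itinerary, the weight of a coordinate $j\notin J_t$ is given by the formula $\pi_1\pm\pi_0/\beta_j^t$.

Run the iteration with these formulas for all $u$, whether or not the prescribed signs and pieces are the true ones. We claim that each $\beta_j^t(u)$ is then a nonzero rational function that tends to $0$ as $u\to0$. This holds for $t=1$.

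If it holds for $t$, then the reciprocal weights $w_j(u)$, $j\notin J:=J_t$, are nonzero rational functions that tend to $0$. The next iterate solves

$$
\mathbf X_J^\top(u\mathbf y-\mathbf X\beta)=0,\qquad\beta_j=w_j(u)\,\mathbf x_j^\top(u\mathbf y-\mathbf X\beta)\quad(j\notin J).
$$

This system is nonsingular at $w=0$. So its solution is a rational function of $u$, and as $u\to0$,

$$
\beta_J^{t+1}=u\{\hat\beta_J(\mathbf y)+o(1)\},\qquad\beta_j^{t+1}=u\,w_j(u)\{\mathbf x_j^\top\hat e_J(\mathbf y)+o(1)\}\quad(j\notin J).
$$

This proves the claim.

Each itinerary therefore produces a zero coordinate or a singular system for only finitely many $u$, and there are countably many itineraries. As long as the true run has admissible sets and no zeros, it follows one of them. So the exceptional set, which is a countable union of semialgebraic sets, meets almost every ray in a countable set. Integration in polar coordinates shows that it is null. The last assertion of the theorem follows from Theorem 1. ∎

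**Proof of Theorem 5:**

While the run is defined, (A.6) gives $Q(\beta^t)\le Q(\beta^0)$. Since $p_\lambda(u)\ge\lambda\min(u,\lambda)$,

$$
\sum_j\min(|\beta_j^t|,\lambda)\le k\lambda. \tag{A.10}
$$

Thus $|J_t|\le k$, and $J_t$ is admissible by (3.6) and (3.7). By Theorem 4 and induction, the run is regular for almost every such $\mathbf y$. By Theorem 1, it converges to a stationary point $\bar\beta$, which also satisfies (A.10).

Put $v=\bar\beta-\hat\beta^o$, $\xi=\mathbf X^\top(\mathbf y-\mathbf X\bar\beta)/n$ and $L=\{j\notin S:|\bar\beta_j|\le\lambda\}$. Stationarity gives $|\xi_j|\le\lambda$, with $\xi_j=p_\lambda'(|\bar\beta_j|)\operatorname{sgn}\bar\beta_j$ when $\bar\beta_j\ne0$. We bound the terms of

$$\|\mathbf Xv\|^2/n=\sum_j(z_j-\xi_j)v_j.$$

- For $j\in L$, the term is at most $-\frac34\lambda|v_j|$.
- For $j\notin S\cup L$, it is at most $\|z\|_\infty|v_j|\le\alpha v_j^2/4$.
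- For $j\in S$ we have $z_j=0$. Also $\xi_j\neq0$ only if $|\bar\beta_j|<a\lambda$, in which case $|v_j|\ge4\lambda/\alpha$. So the term is again at most $\alpha v_j^2/4$.

By (A.10), at most $k+s$ indices lie outside $L$, and $\|v_L\|_1\le k\lambda$. Hence

$$\|v\|_1^2\le2(k+s)\|v\|^2+2k\lambda\|v_L\|_1.$$

Combining these bounds with (3.6) and (3.7) gives

$$
\tfrac34\alpha\|v\|^2-\tfrac14\lambda\|v_L\|_1\le\|\mathbf Xv\|^2/n\le\tfrac14\alpha\|v\|^2-\tfrac34\lambda\|v_L\|_1 .
$$

Therefore $v=0$.

By Theorem 1(iii), $|\beta_j^{t+1}|/|\beta_j^t|\to|z_j|/\lambda$ for $j\notin S$. For large $t$ the coordinates in $S$ have zero weight, so

$$\beta_S^t-\hat\beta_S^o=-(\mathbf X_S^\top\mathbf X_S)^{-1}\mathbf X_S^\top\mathbf X_{S^c}\beta_{S^c}^t.$$

The rate follows. ∎

**Proof of Corollary 1:**

We have $\|\mathbf X\beta^0\|\le\sqrt n\,\sigma$, and the penalty at $\beta^0$ is at most $n\lambda\sigma=o(n\sigma^2)$. So with probability tending to one, $Q(\beta^0)\le C_1n\sigma^2$, where $C_1$ depends only on $C_0$. Then $\tau k\le C_0C_1/A^2$, while $\tau(s+1)\to0$. This gives the first condition in (3.7) for large $A$.

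Each $z_j$ is centered normal with variance at most $\sigma^2/n$. By (3.6), for large $n$ each $\hat\beta_j^o-\beta_j^*$ is centered normal with variance at most $2\sigma^2/(\alpha n)$. A union bound gives the other two conditions for large $A$. Since $\mathbf y$ has a density, Theorem 5 applies. ∎
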